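# The price of overlapping topics in rating systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In topic-biased reputation models, a user may be reliable on some topics and biased on others, and an item may belong to several topics. We ask how much accuracy is lost when topics overlap. We assume that every user rates every item and that sincere ratings have covariance at most $\sigma^2I$. A user is biased on topic $k$ with probability $p_k$, independently of the other topics and of her sincere ratings, and may rate arbitrarily any item that touches a biased topic. Let $\Phi$ be the sum of $\prod_{k\in F}p_k$ over all nonempty sets $F$ of topics that share an item. We prove that no estimator of the item scores can guarantee total squared error below $\sigma^2\Phi/4$. We then give an iterative reputation algorithm with error $O(2^s\sigma^2\Phi)$, provided that items have at most $s$ topics, each rating is open to bias with probability at most $1/5$, and there are enough users. For fixed $s$, the algorithm runs in polynomial time and is optimal up to a constant factor for every topic structure. With $K$ topics and a common bias rate $p$, the optimal error has order $\sigma^2Kp$ for disjoint categories, but order $\sigma^2(Kp+(Kp)^s)$ when any $s$ topics can share an item.

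**Keywords** User reputation · Overlapping topics · Item scores · Rating system · Robust mean estimation

## 1 Introduction

Rating systems turn many users' ratings into item scores, and reputation-based algorithms protect these scores by giving less weight to unreliable users. Li, Li, King, Lyu and Yu [10] observed that reliability depends on the topic. Their topic-biased model (TBM) keeps one reputation for each user and topic, and describes each item by a distribution over topics.

Their simulations also specify how a biased user behaves. Biased users are drawn at random for each topic, and a user misrates an item whenever the item has positive weight on one of her biased topics. This rule is stated for arbitrary topic distributions, but the simulations place every item in exactly one topic. In practice a product has both a category and a brand, and a submitted paper has several keywords. We therefore ask: *how accurately can item scores be estimated when topics overlap, and what kind of reputation achieves that accuracy?*

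One might expect overlap to be cheap. With $s$ topics per item, the share of biased ratings grows by a factor of at most $s$, and each user still has only one hidden bit per topic. Under the usual second-moment assumption on noise, however, the error is governed by the following quantity.

**Definition 1.1** (*Combination and exposure*) A *combination* is a nonempty set of topics that all occur in one item. The *exposure* $\Phi$ is the expected number of combinations that consist entirely of topics on which a given user is biased.

If a user is biased on each topic $k$ independently with probability $p_k$, then

$$\Phi=\sum_{F\text{ a combination}}\ \prod_{k\in F}p_k. \tag{1}$$

This is the face polynomial of the nerve of the topics, without its constant term. Table 1 gives some examples. With $K=200$ topics and $p=0.05$, the exposure is 10 for disjoint topics, about 60 when all pairs occur, and about 224 when all triples occur. The share of biased ratings meanwhile rises only from 5% to about 14%.

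**Table 1** Exposure of $K$ topics with a common bias rate $p$

| Topic structure | $\Phi$ |
|---|---|
| Disjoint categories | $Kp$ |
| Two fully crossed classifications, each with $K/2$ classes | $Kp+(Kp/2)^2$ |
| At most $s$ topics per item, and every $s$ topics share an item | $\sum_{l=1}^s\binom Kl p^l$ |

We work with complete ratings and with biased topics drawn independently of the sincere ratings. Unless stated otherwise, sincere ratings have covariance at most $\sigma^2I$. We obtain three results.

- First, under independent bias, every estimator has worst-case total squared error at least $\sigma^2\Phi/4$. This holds for every topic structure and any number of users (Theorem 3).
- Second, an iterative algorithm that keeps a reputation for each combination has error $O(2^s\sigma^2\Phi)$. It needs enough users and a bias probability of at most $1/5$ per rating, but does not need the $p_k$ (Theorem 2).
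- Third, we identify two situations in which overlap is cheap, given enough users and small bias probabilities. A category tree of any depth costs only as much as disjoint categories (Corollary 2). When every $s$ topics share an item and $s,p$ are fixed, the error grows like $K$ for sub-Gaussian noise, like $K^{\min(s,2)}$ for sub-exponential noise, and like $K^s$ for sufficiently heavy tails (Theorem 4).

Section 2 reviews earlier work. Section 3 presents the model and the algorithm and proves the upper bound. Section 4 proves the lower bound, Sect. 5 derives consequences, and Sect. 6 concludes.

## 2 Related work

### 2.1 Reputation-based algorithms for rating systems

De Kerchove and Van Dooren [4] and Li et al. [11] alternate between computing item scores from reputations and computing reputations from rating errors. TBM [10] extends this scheme to topics. If $c_{ik}$ is the reputation of user $i$ on topic $k$, $b_{jk}$ is the weight of topic $k$ in item $j$, and $M_j$ is the set of raters of item $j$, its score is

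$$r_j=\frac1{|M_j|}\sum_{i\in M_j}R_{ij}\sum_k c_{ik}b_{jk}. \tag{2}$$

Saúde et al. [14] normalize by the total reputation and study bribery. Xia and Wang [17] study how reputation can be laundered across related skills. To our knowledge, this literature contains no bound on the accuracy that an arbitrary algorithm can reach for a given system of overlapping topics.

### 2.2 Robust mean estimation

With a single topic, our problem is mean estimation under Huber's contamination [9]. If the covariance is at most $\sigma^2I$ and a small fraction $\varepsilon$ of the users is corrupted, the optimal squared error is of order $\sigma^2\varepsilon$ in every dimension. Diakonikolas et al. [5] and Steinhardt et al. [15] attain it in polynomial time. These results require most users to be entirely clean, whereas in our setting almost every user may be biased somewhere.

Cheng et al. [3] solve a semidefinite program around a guess of the mean and then improve the guess. Hu and Reingold [8] use a related iteration when entries are missing at known positions. We borrow this outer iteration.

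### 2.3 Corruption of parts of a sample

With one topic for each item, we obtain the cellwise contamination of Alqallaf et al. [2]. Liu et al. [12] study coordinate-level corruption of Gaussian data and exploit linear dependencies among the clean coordinates. In our problem, the structure lies in the set of corrupted coordinates.

The closest model with overlap is that of Acharya et al. [1], where corrupting a vertex of a random graph corrupts all its edges. Vertices then play the role of topics and edges that of items. They estimate one common parameter from independent edges. We estimate a separate score for every item, allow dependent noise, and treat arbitrary topic structures.

## 3 Model

This section states the model and the algorithm (Sect. 3.1), shows by example why Eq. 2 must be changed (Sect. 3.2), and bounds the error of the algorithm (Sect. 3.3). Table 2 lists the notation.

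**Table 2** Notation

| Symbol | Description |
|---|---|
| $n,m,K$ | Numbers of users, items and topics |
| $\tau(j)$ | Topics of item $j$, namely $\{k:b_{jk}>0\}$ |
| $s$ | Largest number of topics of an item |
| $\mathcal C$ | Set of combinations |
| $x,\ r$ | True and estimated score vectors |
| $X_i,\ R_i$ | Sincere and submitted rating vectors of user $i$ |
| $A_i$ | Topics on which user $i$ is biased |

We write $\|\cdot\|$ for the Euclidean norm. For a matrix $M$ with $n$ rows, $\|M\|_{\rm op}$ is its largest singular value, $\|M\|_{\rm rms}^2=\frac1n\sum_{i,j}M_{ij}^2$, and $\bar M_j$ is the mean of column $j$. The projection $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ centers each column and increases neither norm.

### 3.1 Combination-biased model and algorithm

Every item has a topic, every topic has an item, and every user rates every item. Ratings are generated as follows.

1. The vectors $X_1,\dots,X_n\in\mathbb R^m$ are i.i.d., with mean $x$ and covariance at most $\sigma^2I$, where $\sigma>0$.
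2. The sets $A_1,\dots,A_n$ are i.i.d. and independent of the $X_i$.
3. If $A_i\cap\tau(j)=\emptyset$, then $R_{ij}=X_{ij}$. An adversary who sees everything chooses all other ratings.

Step 3 is the rule of [10, Sect. 5.1], with arbitrary values in place of the top rating. Spammers can be modeled by a topic that contains every item. We put

$$\Phi=\sum_{F\in\mathcal C}\Pr(F\subseteq A_i),\qquad \varepsilon=\max_j\Pr\big(A_i\cap\tau(j)\ne\emptyset\big).$$

*Independent bias* means that the events $k\in A_i$ are independent, with probabilities $p_k<1$. In that case $\Phi$ is given by Eq. 1.

The *optimal error* $\mathcal E$ is the infimum of all $\xi$ such that some estimator satisfies $\|r-x\|^2\le\xi$ with probability at least $9/10$, for every admissible law of $X_i$ and every adversary. The estimator may know the topics, $\sigma$, and the law of $A_i$.

Our combination-biased model (CBM) records the reputation of user $i$ as a real *penalty* $c_{iF}$ for each $F\in\mathcal C\cup\{\emptyset\}$. The penalty matrix $C$ determines the weight matrix $W$ by

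$$W_{ij}=1-\sum_{F\subseteq\tau(j)}c_{iF}. \tag{3}$$

Penalties may be negative. By inclusion–exclusion, the choice

$$c_{iF}=(-1)^{|F|+1}\,\mathbf 1[\emptyset\ne F\subseteq A_i] \tag{4}$$

gives weight 1 when $A_i\cap\tau(j)=\emptyset$ and weight 0 otherwise.

The algorithm has one parameter, a noise level $\nu\ge0$. Given scores $r^t$, let $Y_{ij}=W_{ij}(R_{ij}-r^t_j)$, which is affine in $C$. With $\gamma=\sqrt3/4$, the reputation step solves

$$\begin{aligned}\min_{C,Y_1,Y_2}\quad&2^{s/2}\nu\|C\|_{\rm rms}+\gamma\|Y_2\|_{\rm rms}\\ \text{subject to}\quad&0\le W_{ij}\le1,\qquad \bar W_j\ge\tfrac34,\\ &\Pi Y=Y_1+Y_2,\qquad\|Y_1\|_{\rm op}\le\nu\sqrt n.\end{aligned} \tag{5}$$

The score step is

$$r^{t+1}_j=\frac{\sum_iW_{ij}R_{ij}}{\sum_iW_{ij}}. \tag{6}$$

Program (5) seeks small penalties under which the weighted errors resemble noise. The slack $Y_2$ absorbs the error of the current scores. The program is always feasible, since we may take $C=0$ and $Y_1=0$. It is a semidefinite program with $O(nm2^s)$ variables.

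### 3.2 A toy example

Take eight users and eight topics, with user $i$ biased on topic $i$ only. For each pair of topics there are two items, each with weight $1/2$ on both topics. All true scores are $1/2$, and unbiased ratings are exact. The two biased users of a pair give 1 to its first item and 0 to its second.

No choice of nonnegative reputations makes Eq. 2 accurate here. If all reputations vanish, then so do all scores. Otherwise, let $c=c_{ik}$ be the largest reputation, and choose a pair that contains topics $i$ and $k$. On either item of this pair, the total weight $w$ is at most $8c$, and the weight $w'$ of the biased users is at least $c/2$.

The two scores are $r^\pm=(w\pm w')/16$. Since $w'\ge w/16$, we get $15r^+\ge17r^-$, so one score is wrong by at least $1/32$. The same holds if Eq. 2 is normalized by the total weight.

Thus TBM cannot have an error bound that vanishes with the noise. In contrast, Theorem 1 below shows that CBM with $\nu=0$ converges to the true scores in this example from any starting point.

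### 3.3 Convergence property and accuracy

The first lemma limits how far weights of the form (3) can move the mean of a noise matrix. It is an instance of the classical factorization bound for Hadamard products [7, Sect. 5.5].

**Lemma 1** *Let $W$ have penalties $C$, and let $\|Z\|_{\rm op}\le\nu\sqrt n$. The vector $g$ with $g_j=\frac1n\sum_i(1-W_{ij})Z_{ij}$ satisfies $\|g\|\le2^{s/2}\nu\|C\|_{\rm rms}$.*

*Proof* Let $\theta$ be a unit vector. Let $\theta_F$ agree with $\theta$ on the items with $F\subseteq\tau(j)$ and vanish elsewhere. Each item occurs for at most $2^s$ sets $F$, so $\sum_F\|\theta_F\|^2\le2^s$. Writing $Z_i$ for row $i$ and applying the Cauchy–Schwarz inequality,

$$\langle\theta,g\rangle=\frac1n\sum_{i,F}c_{iF}\langle\theta_F,Z_i\rangle\le\|C\|_{\rm rms}\Big(\sum_F\frac1n\|Z\theta_F\|^2\Big)^{1/2}\le2^{s/2}\nu\|C\|_{\rm rms}.\qquad\square$$

The next theorem is deterministic. The matrix $H$ in it marks a set of good ratings, which the algorithm does not know.

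**Theorem 1** *Let $H$ be a 0–1 matrix of the form (3), with penalties $C^*$ and with $\bar H_j\ge3/4$ for all $j$. Put $Z_{ij}=H_{ij}(R_{ij}-x_j)$, suppose that $\|Z\|_{\rm op}\le\nu\sqrt n$, and let*

$$\zeta=\|\bar Z\|+2^{1+s/2}\nu\|C^*\|_{\rm rms}.$$

*Then, from any $r^0$, the iterates of CBM satisfy*

$$\|r^t-x\|\le\Big(\frac23\Big)^t\|r^0-x\|+\frac{16}3\zeta.$$

*Proof* Put $e=r^t-x$, $e^+=r^{t+1}-x$ and $a=2^{s/2}\nu$. A column with entries in $[0,1]$ and mean $\mu\ge3/4$ has variance at most $\mu(1-\mu)\le\gamma^2$. This applies to the columns of $H$ and of every feasible $W$.

We first bound the optimal value $J$ of (5). The choice $C=C^*$ gives $Y=Z-H\,{\rm diag}(e)$. It is feasible with $Y_1=\Pi Z$ and $Y_2=-\Pi H\,{\rm diag}(e)$, and then $\|Y_2\|_{\rm rms}\le\gamma\|e\|$. Hence

$$J\le a\|C^*\|_{\rm rms}+\gamma^2\|e\|. \tag{7}$$

Now let $(C,Y_1,Y_2)$ be optimal. Write ${\rm Cov}_j$ for the empirical covariance of the $j$th columns of two matrices. Equation 6 gives $\bar Y_j=\bar W_j(e^+_j-e_j)$. We also have $H_{ij}Y_{ij}=W_{ij}Z_{ij}-H_{ij}W_{ij}e_j$. Therefore

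$${\rm Cov}_j(H,Y)=\frac1n\sum_iW_{ij}Z_{ij}-e_j{\rm Cov}_j(H,W)-\bar H_j\bar W_je_j^+.$$

Substituting $\Pi Y=Y_1+Y_2$ and rearranging,

$$\begin{aligned}\bar H_j\bar W_je^+_j={}&\bar Z_j-\frac1n\sum_i(1-W_{ij})Z_{ij}-e_j{\rm Cov}_j(H,W)\\&+\frac1n\sum_i(1-H_{ij})(\Pi Y_1)_{ij}-{\rm Cov}_j(H,Y_2).\end{aligned}$$

View the five terms on the right as vectors indexed by $j$. By Lemma 1, the second and fourth have norms at most $a\|C\|_{\rm rms}$ and $a\|C^*\|_{\rm rms}$. By the Cauchy–Schwarz inequality, the third and fifth have norms at most $\gamma^2\|e\|$ and $\gamma\|Y_2\|_{\rm rms}$. The bounds on the second and fifth terms add up to $J$. Since $\bar H_j\bar W_j\ge9/16$, Eq. 7 gives

$$\frac9{16}\|e^+\|\le\|\bar Z\|+J+a\|C^*\|_{\rm rms}+\gamma^2\|e\|\le\zeta+\frac38\|e\|.$$

Thus $\|e^+\|\le\frac23\|e\|+\frac{16}9\zeta$, and induction on $t$ finishes the proof. $\square$

A feasible solution within $\xi$ of the optimum only replaces $\zeta$ by $\zeta+\xi$. Approximate solvers therefore suffice, and a round takes time polynomial in the input size, $2^s$ and $\log(1/\xi)$.

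From now on, let $\ell=\ln(50m)$.

**Theorem 2** *Suppose that $\varepsilon\le1/5$ and $n\ge800m\ell$. The bias need not be independent across topics. Run CBM with $\nu=\sqrt2\sigma$ for $\lceil2\ln n\rceil$ rounds, starting from the item-wise medians. With probability at least $9/10$, the output satisfies*

$$\|r-x\|^2\le c_0\,2^s\sigma^2\Big(\Phi+\frac{m\ell}n\Big),$$

*where $c_0$ is an absolute constant.*

*Proof* Put $Z^\circ_{ij}=\mathbf 1[A_i\cap\tau(j)=\emptyset]\,(X_{ij}-x_j)$. Conditioning on $A_i$ shows that $\mathbb EZ_i^\circ=0$ and that $\mathbb E\langle\theta,Z_i^\circ\rangle^2\le\sigma^2$ for all unit $\theta$.

Call user $i$ *outlying* if $\|Z_i^\circ\|^2>L$, where $L=\sigma^2n/(3\ell)$. By Markov's inequality, this has probability at most $\delta=3m\ell/n$, and $\delta\le1/40$. Give an outlying user the single penalty $c^*_{i\emptyset}=1$, and give every other user the penalties (4). Let $H$ and $Z$ be the corresponding matrices of Theorem 1. Then $Z_i=0$ for outlying users and $Z_i=Z_i^\circ$ for the others, whatever the adversary does.

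*Column means.* We have $\Pr(H_{ij}=0)\le1/5+1/40$. By Hoeffding's inequality, the probability that some $\bar H_j$ is below $3/4$ is at most $me^{-n/800}\le1/50$.

*Operator norm.* We use the matrix Chernoff bound [16] in the following form. Suppose that independent positive semidefinite $m\times m$ matrices have norm at most $L$, and that their expected sum has norm at most $\mu$. Then their sum has norm above $2\mu$ with probability at most $me^{-\mu/(3L)}$.

Apply this to the matrices $Z_iZ_i^\top$ with $\mu=n\sigma^2$. The inequality $\|Z\|_{\rm op}\le\nu\sqrt n$ then fails with probability at most $me^{-\ell}=1/50$.

*Size of $\zeta$.* By Eq. 4, $\mathbb E\|C^*\|_{\rm rms}^2\le\Phi+\delta$. For unit $\theta$,

$$|\mathbb E\langle\theta,Z_i\rangle|=\big|\mathbb E\big[\langle\theta,Z_i^\circ\rangle\mathbf 1[i\text{ is outlying}]\big]\big|\le\sigma\sqrt\delta.$$

Hence $\mathbb E\|\bar Z\|^2\le\sigma^2\delta+\sigma^2m/n\le2\sigma^2\delta$, and

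$$\mathbb E\zeta^2\le4\sigma^2\delta+2^{s+4}\sigma^2(\Phi+\delta).$$

With probability at least $19/20$, $\zeta^2$ is at most 20 times this bound.

All three events hold together with probability at least $0.91$. In that case, in each column at most a quarter of the entries have $H_{ij}=0$, and fewer than a quarter have $|Z_{ij}|>2\nu$. Each median is thus within $2\nu$ of $x_j$, so $\|r^0-x\|\le2\nu\sqrt m$. Since $(2/3)^{2\ln n}\le n^{-1/2}$, Theorem 1 gives $\|r-x\|\le2\nu\sqrt{m/n}+16\zeta/3$. $\square$

## 4 Lower bound: what no reputation system can achieve

We now show that every term of Eq. 1 is unavoidable. We construct two rating systems with different true scores and identically distributed ratings. Section 4.1 builds the ratings, and Sect. 4.2 derives the bound.

### 4.1 Setup

Assume independent bias. Combinations containing a topic with $p_k=0$ contribute nothing to $\Phi$, and we omit them. Let $A$ have the law of $A_i$. We use the standard biased Fourier basis [13, Sect. 8.4]:

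$$\chi_F(A)=\prod_{k\in F}\frac{p_k-\mathbf 1[k\in A]}{\sqrt{p_k(1-p_k)}},\qquad q_F=\prod_{k\in F}\frac{p_k}{1-p_k}.$$

**Lemma 2** *There are a vector $v\in\mathbb R^m$ and a function $\psi(A)\in\mathbb R^m$ such that*

1. *$\psi(A)$ has mean zero and uncorrelated coordinates of variance at most 1;*
2. *$\psi_j(A)=v_j$ whenever $A\cap\tau(j)=\emptyset$;*
3. *$\|v\|^2=\sum_{F\in\mathcal C}q_F\ge\Phi$.*

*Proof* The factors of $\chi_F$ are independent, with mean 0 and variance 1. Hence the functions $\chi_F$ with $F\ne\emptyset$ are orthonormal and have mean zero. Moreover, $\chi_F(A)=\sqrt{q_F}$ whenever $A\cap F=\emptyset$.

Assign each combination to one item that contains it, and let $\mathcal C_j$ be the set of combinations assigned to item $j$. Put

$$v_j=\Big(\sum_{F\in\mathcal C_j}q_F\Big)^{1/2},\qquad\psi_j=\frac1{v_j}\sum_{F\in\mathcal C_j}\sqrt{q_F}\,\chi_F,$$

with $\psi_j=0$ if $\mathcal C_j$ is empty. The sets $\mathcal C_j$ partition $\mathcal C$, which gives properties 1 and 3. If $A$ misses $\tau(j)$, then it misses every $F\in\mathcal C_j$, so $\psi_j(A)=v_j^{-1}\sum_{F\in\mathcal C_j}q_F=v_j$. $\square$

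### 4.2 Results

**Theorem 3** *Under independent bias, for every topic structure and every $n$, we have $\mathcal E\ge\sigma^2\Phi/4$.*

*Proof* Fix $y\in\mathbb R^m$ and consider two systems.

In the first, the true score vector is $y$. The sincere ratings are $X_i=y+\sigma\psi(A_i')$, where $A_i'$ is an independent copy of $A_i$, and the adversary changes nothing. This is admissible by property 1.

In the second, the true score vector is $y+\sigma v$, and all sincere ratings are exact. User $i$ submits $y+\sigma\psi(A_i)$. By property 2, this changes only her ratings of items that touch $A_i$, so it is also admissible.

The submitted ratings have the same law in both systems, and the true score vectors are $\sigma\|v\|$ apart. Two balls of radius less than $\sigma\|v\|/2$ around these vectors are disjoint. An estimator cannot fall in each of them with probability $9/10$. Hence $\mathcal E\ge\sigma^2\|v\|^2/4\ge\sigma^2\Phi/4$. $\square$

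In this attack, a user needs no information about the other users. The function $\psi$ is bounded, so with $y=\frac12\mathbf 1$ and small enough $\sigma$, all ratings lie in $[0,1]$.

Combining Theorems 2 and 3 answers the question of Sect. 1.

**Corollary 1** *Assume independent bias, $\Phi>0$, $\varepsilon\le1/5$ and $n\ge800m\ell\max(1,1/\Phi)$. Then*

$$\tfrac14\,\sigma^2\Phi\ \le\ \mathcal E\ \le\ c_0\,2^{s+1}\sigma^2\Phi,$$

*and CBM attains the upper bound.*

## 5 Consequences for the design of topics

### 5.1 Category trees

TBM allows its topics to come from an ontology [10]. In a category tree, any two topics have nested or disjoint item sets. Here $s$ is the depth of the tree, and the factor $2^s$ can be removed.

**Corollary 2** *Let the topics form a category tree of any depth. Assume independent bias, $\varepsilon\le1/10$, $P=\sum_kp_k>0$ and $n\ge800m\ell\max(1,1/P)$. Then $\mathcal E=\Theta(\sigma^2P)$, with absolute constants. Given the $p_k$, this error is attained in polynomial time.*

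*Proof* The lower bound follows from Theorem 3 and $\Phi\ge P$.

For the upper bound, order the items depth first, so that every topic is an interval. Let $\pi_j$ be the sum of $p_k$ over the topics whose first item is $j$. Cut the order greedily into blocks, extending each block as long as the sum of $\pi_j$ over its items other than the first is at most $1/10$.

A topic that meets a block either contains its first item or starts at a later item of the block. Hence $A_i$ touches any given block with probability at most $1/5$. Each cut accounts for more than $1/10$ of the total $\sum_j\pi_j=P$, and no item is counted twice. So there are at most $1+10P$ blocks.

Treat the blocks as disjoint topics, and declare a user biased on every block that $A_i$ touches. This only strengthens the adversary. If $P\le1/10$, there is one block and the new exposure is at most $P$. Otherwise, it is at most $(1+10P)/5\le4P$. Now apply Theorem 2 with $s=1$. $\square$

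### 5.2 Users with few biased topics

Suppose that bias may be arbitrarily dependent across topics, but each user is biased on at most $d$ topics. Let $V(d)$ be the largest number of distinct nonempty sets $\tau(j)\cap D$, over all sets $D$ of at most $d$ topics. This is the largest number of occupied regions in a Venn diagram of $d$ topics.

**Corollary 3** *Let $d\ge1$ and $n\ge800m\ell$. In the worst case over all laws of $A_i$ with $|A_i|\le d$ and $\varepsilon\le1/5$, the optimal error is $\Theta(\sigma^2V(d))$, with constants depending only on $s$. CBM attains it without knowing $d$.*

*Proof* Every combination inside $A_i$ is a subset of some $\tau(j)\cap A_i$. Thus $\Phi\le2^sV(d)$. Since $V(d)\ge1$, Theorem 2 gives the upper bound.

For the lower bound, take independent bias with $p_k=1/(5s)$ on a maximizing set $D$ and $p_k=0$ elsewhere. Then $\varepsilon\le1/5$ and $\Phi\ge(5s)^{-s}V(d)$, and Theorem 3 applies. $\square$

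### 5.3 Effect of the noise

The sincere errors in Theorem 3 are uncorrelated but dependent. To see which assumptions exclude them, replace the covariance bound by

$$\big(\mathbb E|\langle\theta,X_i-x\rangle|^\rho\big)^{1/\rho}\le\sigma\rho^\beta\quad\text{for all unit }\theta\text{ and all }\rho\ge2. \tag{8}$$

Here $\beta=1/2$ describes sub-Gaussian noise and $\beta=1$ describes sub-exponential noise.

**Theorem 4** *Fix $s\ge1$, $\beta\ge1/2$ and $0<p\le1/(5s)$. Let $K\ge\max(s,2)$, let items have at most $s$ topics, and let every $s$ topics share an item. Assume independent bias with all $p_k=p$, and noise satisfying (8). Then, for all sufficiently large $n$,*

$$\mathcal E=\Theta\big(\sigma^2K^{\min(s,\,2\beta)}\big),$$

*with constants depending only on $s$, $\beta$ and $p$.*

The proof is given in the Appendix. The full growth $K^s$ therefore occurs for noise that has moments of every order. For $s\ge2$, sub-Gaussian noise is the only case on this scale in which the error stays linear in $K$.

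### 5.4 Discussion

#### 5.4.1 Comparison with category-wise estimation

One could instead split the items into groups and run a robust mean estimator [5, 15] on each group. Each group must then be touched with probability below $1/2$. The resulting guarantee has order $\sigma^2$ times the sum of these probabilities.

This can be arbitrarily worse than Theorem 2, even for $s=2$ and the best grouping. Let the items be the edges of a $\Delta$-regular graph on the $K$ topics, with $\Delta\ge10$ and girth greater than $\Delta$. Such graphs exist for every $\Delta$ [6]. With $p=1/\Delta$, we have $\Phi=3K/(2\Delta)$.

A group touched with probability below $1/2$ involves $k<\Delta$ topics. It is therefore a forest with fewer than $k$ items, and it is touched with probability at least $kp/2$. Summing over the groups gives at least $mp/2=K/4$, which is $\Delta\Phi/6$.

#### 5.4.2 Limitations

The bounds of Corollary 1 differ by a factor of order $2^s$, and we do not know the correct dependence on $s$. In particular, the upper bound says little when every item has positive weight on every topic. It also assumes complete ratings and biased topics that are independent of the sincere ratings.

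The simulations in [10] use Gaussian noise, and Theorem 3 does not apply if the noise is known to be of that kind. Theorem 4 covers sub-Gaussian noise, but its estimator for $2\beta<s$ is not efficient.

## 6 Conclusion

We asked what overlap between topics costs a rating system. For complete ratings, bounded covariance, moderate independent bias, a bounded number of topics per item and enough users, the optimal total squared error has order $\sigma^2\Phi$. Every combination of topics contributes to this error, and an algorithm that keeps a reputation for every combination attains it. Refining categories into a tree keeps the error linear in the number of topics, while crossing $s$ classifications can raise it to the $s$th power.

Three problems remain open: the exact dependence on $s$, a matching upper bound for sparse ratings, and whether the sub-Gaussian rate of Theorem 4 can be reached in polynomial time.

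## 7 Appendix

This appendix proves Theorem 4. Put $\beta'=\min(\beta,s/2)$.

### 7.1 Lower bound

For each set $F$ of $s$ topics, choose one item with $\tau(j)=F$, and put $\psi_j=\chi_F$ and $v_j=\sqrt{q_F}$. Set all other coordinates to zero. Properties 1 and 2 of Lemma 2 hold, and

$$\|v\|^2\ge\binom Ks p^s\ge(Kp/s)^s.$$

For unit $\theta$, the function $f=\langle\theta,\psi\rangle$ is a polynomial of degree at most $s$ in independent bits, and $\mathbb Ef^2\le1$. We use hypercontractivity [13, Theorem 10.21] in the following form. If each value of each bit has probability at least $p$, then every such polynomial satisfies

$$(\mathbb E|f|^\rho)^{1/\rho}\le(\rho/p)^{s/2}(\mathbb Ef^2)^{1/2}\qquad(\rho\ge2).$$

Since $|\chi_F|\le p^{-s/2}$, we also have $|f|\le\|\psi\|\le(K/p)^{s/2}$. Therefore

$$(\mathbb E|f|^\rho)^{1/\rho}\le p^{-s/2}\min(\rho,K)^{s/2}\le p^{-s/2}\rho^\beta K^{s/2-\beta'}.$$

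With $\kappa=\sigma p^{s/2}K^{\beta'-s/2}$, the noise $\kappa\psi$ thus satisfies (8). The proof of Theorem 3, with $\kappa$ in place of $\sigma$, gives

$$\mathcal E\ge\tfrac14\kappa^2\|v\|^2\ge\tfrac14\,\sigma^2(p^2/s)^sK^{2\beta'}.\qquad\square$$

### 7.2 Upper bound

Condition (8) bounds the covariance by $4^\beta\sigma^2I$, so Theorem 2 gives $\mathcal E=O(\sigma^2K^s)$. It remains to prove $\mathcal E=O(\sigma^2K^{2\beta})$. We adapt the resilience argument of [15].

For a set $D$ of topics, let $Q_D$ be the coordinate projection onto the items with $\tau(j)\cap D=\emptyset$. Call $(y,D_1,\dots,D_n)$ *consistent* if each item is touched by at most $n/4$ of the sets $D_i$ and, for all unit $\theta$,

$$\frac1n\sum_i\max_{D\supseteq D_i}\big|\langle\theta,Q_D(R_i-y)\rangle\big|\le3\sigma K^\beta. \tag{9}$$

The estimator returns the vector $y$ of a consistent tuple if one exists, and 0 otherwise.

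If $D\supseteq A_i$, then $Q_D(R_i-x)=Q_D(X_i-x)$. Applying (8) with $\rho=K$ to each of the $2^K$ sets $D$,

$$\mathbb E\max_D|\langle Q_D\theta,X_i-x\rangle|\le\Big(\sum_D\mathbb E|\langle Q_D\theta,X_i-x\rangle|^K\Big)^{1/K}\le2\sigma K^\beta.$$

The maximum is Lipschitz in $\theta$, with the integrable constant $\|X_i-x\|$. The law of large numbers therefore holds uniformly on the unit sphere. Since also $\varepsilon\le1/5$, the tuple $(x,A_1,\dots,A_n)$ is consistent with probability tending to 1. This convergence is uniform over the laws satisfying (8), because they have uniformly bounded second moments.

Suppose that this tuple and $(y,D_1,\dots,D_n)$ are both consistent, with $y\ne x$. Apply (9) to both, taking $D=A_i\cup D_i$ and $\theta=(y-x)/\|y-x\|$. Each item is retained by at least $n/2$ of the projections $Q_{A_i\cup D_i}$. Hence

$$\tfrac12\|y-x\|\le\frac1n\sum_i\langle\theta,Q_{A_i\cup D_i}(y-x)\rangle\le6\sigma K^\beta,$$

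so $\|y-x\|^2\le144\,\sigma^2K^{2\beta}$. $\square$
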